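# Identifying Languages from Text Produced by Randomized Programs

Claude

*Autonomous unpublished manuscript*

Gold showed that the regular languages cannot be identified in the limit from positive examples, and suggested that some reasonable probabilistic assumption might remove the obstacle. The only assumption made here is that the text is printed by a program that may toss coins. The program need not be stationary, have independent outputs or obey a time bound, and it may contain a copy of the learner. The learner's guesses are enumerating programs. They must converge in what they enumerate, but not in spelling.

One learner is shown to succeed against all such programs with probability one. If the language is primitive recursive, for instance context-sensitive, then all but finitely many guesses enumerate it exactly. If it is only recursively enumerable, they enumerate all of it and finitely many other strings. When the program's expected running time has a primitive recursive bound, a second learner is eventually exact for every recursively enumerable language.

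Among families of sources closed under primitive recursive editing, the conclusions for the first learner are attainable exactly when one limiting recursive function bounds the delays of the text. For classes of recursive languages, coins give the source no advantage; for recursively enumerable languages they do. Convergence in spelling cannot be required, even against polynomial-time programs, and learning time has no computable bound.

## 1. MOTIVATION: WHO PRODUCES THE TEXT?

The negative theorem of Gold (1967) is often quoted as showing that positive examples cannot teach a language. Gold treated it as provisional. He asked under what circumstances text becomes stronger, and he indicated two directions. One was to generate the text at random. The other was to limit the computing power that orders it: with primitive recursive text, which he called anomalous, every recursively enumerable (r.e.) language can be identified.

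Neither direction alone describes a plausible speaker. People and language models are not deterministic, and they do not draw sentences independently from a distribution on a known list. This paper takes the two directions together, in their weakest form: the speaker is an unknown randomized program.

Such a speaker can run Gold's construction against any learner, forcing infinitely many changes of guess. But a changed guess need not be a wrong one. A learner whose grammar keeps changing, while always generating the right sentences, can fairly be said to speak the language. We show that, for one suitably designed learner, no randomized program can force more than these harmless changes on any primitive recursive language.

The models are defined in Section 2 and the results are stated in Section 3. Section 4 relates them to earlier work. Section 5 explains the method and Section 6 its limits. The proofs are in Appendix I.

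## 2. IDENTIFICATION MODELS

Strings are identified with natural numbers, and languages are nonempty. Appendix II lists the terminology and the quoted results.

A *text* for $L$ is an infinite sequence $T(1),T(2),\dots$ whose set of terms is $L$. We write $D_t=\{T(1),\dots,T(t)\}$. A *name* of $L$ is an index $e$ with $W_e=L$; this is Gold's generator naming, up to effective translation. A *learner* is a total recursive function from finite sequences of strings to names.

LEARNABILITY. On a text for $L$, a learner

1. *identifies $L$ syntactically* if from some time on it repeats one name of $L$;
2. *identifies $L$ semantically* if all but finitely many guesses are names of $L$;
3. *almost identifies $L$* if all but finitely many guesses name sets that differ finitely from $L$.

The first criterion is Gold's. The other two are the standard criteria BC and BC\* (Bārzdiņš, 1974; Case and Lynes, 1982; Osherson and Weinstein, 1982).

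INFORMATION PRESENTATION. A *source* is a probability distribution on sequences of strings. A class of languages is *identifiable from a family of sources*, under a given criterion, if one learner has the following property. For each source in the family, the probability is zero that the output is a text for a member of the class and the learner fails on it.

A *speaker* is a Turing machine that can toss fair coins and prints strings one after another, at most one per step. Nothing is required of the learner on runs that print finitely many strings. A speaker can simulate the learner, so speakers that react to the guesses are included.

A speaker is *time-bounded* if the expected number of steps up to its $t$th string is at most a primitive recursive function of $t$.

A *responsive speaker* can also read bits from an *environment*. An environment is any function from the machine's whole history to the next bit. It need not be computable.

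SCHEDULES. A text for $L$ *keeps the schedule* $f$ if all but finitely many $x\in L$ occur by time $f(x)$.

## 3. IDENTIFICATION RESULTS

Table I gives the largest identifiable class from Gold's list. The entry "finite" means that the finite languages are identifiable, but cease to be when any infinite r.e. language is added. Daggers mark the entries proved here.

**TABLE I. Dividing Lines for Identification from Text**

| Sources | Syntactic | Semantic | Almost |
|---|---|---|---|
| Arbitrary texts | finite | finite | finite |
| All speakers | finite | primitive recursive† | r.e.† |
| Time-bounded speakers | finite† | r.e.† | r.e. |
| Primitive recursive texts | r.e. | r.e. | r.e. |

The semantic entry in the second row is where Gold's table puts the dividing line for an informant, who supplies negative as well as positive examples.

**THEOREM 3.1.** *Fix an indexed family, such as the primitive recursive languages. There is one learner such that, for every speaker, the following holds with probability one. If the output is a text for an r.e. language $L$, then*

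*(a) all but finitely many guesses contain $L$ and only finitely many other strings;*

*(b) if $L$ is in the family, all but finitely many guesses are exactly $L$.*

*The same holds, in every environment, for a responsive speaker that produces a text for $L$ with probability one in every environment.*

*On a completely arbitrary text for a member $L$ of the family, all but finitely many guesses are subsets of $L$. The guess at time $t$ depends only on $t$ and the set $D_t$.*

The next theorem concerns sources of infinite sequences that need not be computable in any sense. A family of such sources is *closed under editing* if it contains, with each source $T$ and each primitive recursive $F$, the source whose $t$th output is $F(T(1),\dots,T(t))$.

**THEOREM 3.2.** *For a nonempty family of sources closed under editing, the following are equivalent.*

*(a) The class consisting of the finite languages and the language of all strings is almost identifiable.*

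*(b) There is one limiting recursive $f$ such that, for each source, almost every output that is a text for an r.e. language keeps the schedule $f$.*

*(c) One learner almost identifies all r.e. languages and semantically identifies all primitive recursive languages.*

The classes that are semantically identifiable from speakers can also be described. Let $\Phi(j,D)$ be sets that are r.e. uniformly in a number $j$ and a finite set $D$. Say that a statement holds for *all large $D\subseteq L$* if there is a finite $F\subseteq L$ such that it holds for every finite $D$ with $F\subseteq D\subseteq L$.

- $\Phi$ *covers* $L$ if, for each $j$, we have $L\subseteq\Phi(j,D)$ for all large $D\subseteq L$.
- $\Phi$ is *tight* for $L$ if, for some $j$, we have $\Phi(j,D)\subseteq L$ for all large $D\subseteq L$.

An *envelope* for a class is one $\Phi$ that covers, and is tight for, every member.

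**THEOREM 3.3.** *For a class of recursive languages, the following are equivalent.*

*(a) It is semantically identifiable from recursive texts.*

*(b) It is semantically identifiable from all speakers.*

*(c) It has an envelope.*

*There is a class of r.e. languages that satisfies (a), while every learner fails with probability one against some speaker of one of its languages.*

**THEOREM 3.4.** *(a) The r.e. languages are semantically identifiable from time-bounded speakers.*

*(b) Let $L$ be infinite and r.e. Suppose a learner semantically identifies the finite subsets of $L$ on all eventually constant texts. Then there is a polynomial-time speaker, every run of which is a text for $L$, against which the learner uses infinitely many different names with probability one.*

So Gold's theorem on anomalous text becomes false when the text may depend on coins. It becomes true again when convergence is semantic.

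## 4. IMPLICATIONS AND EARLIER WORK

*To the Study of Stochastic Text.* Horning (1969) and Angluin (1988) obtained identification from independent samples when the distribution belongs to an effectively given list. Angluin also showed that independence alone adds nothing to arbitrary text. Chater and Vitányi (2007) allowed any computable source, but used an incomputable predictor and bounded its prediction errors. Theorem 3.1 has a computable learner, no list of distributions and no independence.

One cannot obtain it by first identifying a program for the source. That is impossible even for a coin with a computable bias (Bienvenu et al., 2018).

*To the Study of Computable Text.* The closest earlier result is due to Case and Jain (2001). They proved that every indexed family is semantically identifiable from recursive texts, even with a finite amount of noise. For recursive texts, almost identification of the r.e. languages is in essence Harrington's theorem (see Case and Smith, 1983).

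Those results concern countably many deterministic texts. A speaker typically produces an incomputable text, and Theorems 3.3 and 3.4 show that results for deterministic sources do not transfer automatically. Corollary I.3 extends the noise tolerance to speakers.

*To Language Generation.* Kleinberg and Mullainathan (2024) showed that a learner can eventually generate only valid new strings, for any countable class of infinite languages. Generating all of the language as well requires the tell-tale condition of Angluin (1980), or a weak form of it when finitely many errors are allowed (Kalavasis et al., 2025; Charikar and Pabbaraju, 2025). Those lower bounds allow arbitrary sources. By Theorem 3.1, for indexed families the conflict between validity and coverage disappears when the source is a randomized program and the output is an enumerating program.

Other recent work avoids Gold's theorem by annotating the examples (Papazov and Flammarion, 2025; Charikar et al., 2026). No annotation is used here.

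*To the Study of Child Learning.* One of Gold's explanations of child learning was a restriction on the texts that can occur. Theorem 3.2 identifies the restriction needed for semantic convergence. Theorem 3.1 shows that every randomized program obeys it, without any intention to teach. The learner does not even have to remember the order of the sentences. This answers the purely logical argument from the absence of negative examples. It does not answer arguments from limited time.

## 5. THE METHOD

A string that stays absent for long enough counts as a negative example. The difficulty is to say how long is enough.

No recursive schedule works for all speakers. But the probability that a given speaker has printed $x$ increases with time and is at most one, so it eventually has almost no room left to grow. The time at which this happens can be approximated from below. This yields one limiting recursive schedule that every speaker keeps almost surely. The argument is that of Kurtz (1981) for almost everywhere domination; see also Dobrinen and Simpson (2004).

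The learner cannot compute this schedule, but its guesses can wait for it. Each guess searches for the least index compatible with the text and the schedule, switching whenever a smaller one is found. This is Harrington's device. It produces the right language, together with finitely many strings enumerated before the search settles.

To remove those strings, candidate $e$ is allowed to enumerate only strings common to all consistent languages of the family with index at most $e$. A large candidate is then confined by the true language. There are only finitely many small candidates, and the wrong ones are eventually refuted. Related uses of consistent languages of smaller index appear in Case and Jain (2001) and in Kleinberg and Mullainathan (2024).

## 6. LIMITS OF THE RESULTS

*Learning time.* Suppose a learner semantically identifies the finite languages and the language of all strings from recursive texts. Then no recursive function of $\sigma$ bounds its learning time on the text that begins with $\sigma$ and repeats its last term. Otherwise we could list $0,1,2,\dots$, repeating each number until the guess is known to name a finite set. That recursive text would defeat the learner.

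*Testers.* Generators cannot be replaced by decision procedures, and hence not by context-free grammars. This is Gold's argument. Repeat the latest string until some guess is seen to reject the next number, and then present that number. Either the learner fails on a finite language, or it is wrong infinitely often on the language of all strings.

*Errors.* The finite excess in Theorem 3.1(a) cannot be bounded by a constant, even for recursive languages. Apply such a learner to the graph of a recursive function, listed in order. Turn each guess into the program that, on input $n$, returns the first $m$ for which $\langle n,m\rangle$ is enumerated. This would identify all recursive functions with a bounded number of errors, contrary to Case and Smith (1983). In particular, the semantic entry in the second row of Table I cannot be raised.

*Oracles.* The texts recursive in the halting problem are closed under editing. For each limiting recursive $f$, one of them presents every $x>0$ later than time $f(x)$. By Theorem 3.2, they defeat every learner.

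## APPENDIX I. PROOFS OF THE IDENTIFICATION RESULTS

Call $f$ a *rising limit* if $f(x)=\lim_r f_r(x)$ is finite, where $f_r(x)$ is recursive and nondecreasing in $r$. The relation $f(x)>t$ is then r.e. Every limiting recursive function is bounded above by a rising limit, obtained by taking running maxima of its approximations.

**LEMMA I.1.** *There is a rising limit $f$ with the following properties.*

*(a) For each speaker, almost surely all but finitely many of the printed strings $x$ are printed within $f(x)$ steps.*

*(b) Suppose a responsive speaker prints each $x\in L$ almost surely in every environment. Then, in every environment, almost surely all but finitely many $x\in L$ are printed within $f(x)$ steps.*

*In both cases, almost every resulting text (for $L$, in case (b)) keeps the schedule $f$.*

PROOF. Enumerate the responsive speakers; ordinary speakers are those that never read. Let $q_p(x,s)$ be the minimum, over environments, of the probability that speaker $p$ prints $x$ within $s$ steps. Only finitely many histories matter, so this is a computable rational number. It is nondecreasing in $s$; call its limit $q_p(x)$.

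Let $f_{p,r}(x)$ be the least $s$ with
$$q_p(x,s)\ge q_p(x,r)-2^{-x}.$$
This is recursive and nondecreasing in $r$. It is bounded because $q_p(x,s)$ converges. Put $f_r(x)=\max_{p\le x}f_{p,r}(x)$. Its limit satisfies
$$q_p(x,f(x))\ge q_p(x)-2^{-x}\qquad(x\ge p).\tag{I.1}$$

For an ordinary speaker, (I.1) bounds by $2^{-x}$ the probability that $x$ is printed, but only after $f(x)$ steps. The Borel–Cantelli lemma gives (a).

For (b), we claim that $q_p(x)=1$ for $x\in L$. Otherwise choose $\varepsilon>0$ with $q_p(x)\le1-\varepsilon$. The environments form a compact product space. For each $s$, consider those in which $x$ is printed within $s$ steps with probability at most $1-\varepsilon$. They form a nonempty closed set, and these sets decrease with $s$. An environment in their intersection contradicts the hypothesis. Now (I.1) and Borel–Cantelli give (b).

Finally, a string printed within $f(x)$ steps occupies one of the first $f(x)$ positions. Q.E.D.

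**LEMMA I.2.** *Let $f$ be a rising limit and let $\Phi(j,D)$ be uniformly r.e. There is a learner whose guessed set $H_t$ depends only on $t$ and $D_t$, with the following behavior on any text for an r.e. language $L$.*

*(a) If $\Phi$ is tight for $L$, then $H_t\subseteq L$ for all large $t$.*

*(b) If $\Phi$ covers $L$ and the text keeps the schedule $f$, then $L\subseteq H_t$ and $H_t\setminus L$ is finite for all large $t$.*

PROOF. The set of strings that are not overdue,
$$N_t=D_t\cup\{x:f(x)>t\},$$
is r.e. uniformly in $t$ and $D_t$. Call $e$ *admissible at time $t$* if
$$D_t\subseteq W_e\quad\text{and}\quad W_{e,t}\subseteq N_t.\tag{I.2}$$
Both left sides are finite, so admissibility can be confirmed by a finite computation whenever it holds. We need two facts.

(i) *If $W_e\ne L$, then $e$ is inadmissible at all large times.* If some $x$ is in $L\setminus W_e$, the first inclusion fails once $x$ occurs. If some $x$ is in $W_e\setminus L$, the second fails once $x\in W_{e,t}$ and $t\ge f(x)$.

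(ii) *If $W_e=L$ and the text keeps $f$, then $e$ is admissible at all large times.* Once the finitely many late strings have occurred, $L\subseteq N_t$.

The guess at time $t$ is the following program. At step $s$, let $e_s$ be the least $e\le s$ whose admissibility at time $t$ is confirmed within $s$ steps. If there is none, do nothing. Otherwise enumerate every string that has appeared within $s$ steps in $W_{e_s}$ and in each of the sets $\Phi(j,D_t)$ with $j\le e_s$.

For (a), let $j_0$ witness tightness. Take $t$ so large that $\Phi(j_0,D_t)\subseteq L$ and, by (i), every admissible $e<j_0$ names $L$. A step with $e_s\ge j_0$ enumerates only members of $\Phi(j_0,D_t)$. A step with $e_s<j_0$ enumerates only members of $W_{e_s}=L$.

For (b), fix a name $e_0$ of $L$. By (i), (ii) and covering, all large $t$ have these three properties:

- $e_0$ is admissible;
- every admissible $e\le e_0$ names $L$;
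- $L\subseteq\Phi(j,D_t)$ for all $j\le e_0$.

From some step on, $e_s$ is the least admissible index. The steps from then on enumerate exactly $L$. The earlier steps enumerate finitely many strings. Q.E.D.

**PROOF OF THEOREM 3.1.** Let $L_0,L_1,\dots$ be the family, and put
$$\Phi(j,D)=\begin{cases}L_j&\text{if }D\subseteq L_j,\\ \mathbb N&\text{otherwise.}\end{cases}\tag{I.3}$$
The case distinction is decidable, so $\Phi$ is uniformly r.e.

This $\Phi$ covers every language $L$. Indeed, either $L\subseteq L_j$, or all large $D\subseteq L$ contain a string outside $L_j$. It is tight for each $L_j$, with witness $j$. Apply Lemma I.2 with the function $f$ of Lemma I.1. Q.E.D.

A *noisy text* for $L$ contains every string of $L$ infinitely often and has only finitely many terms outside $L$.

**COROLLARY I.3.** *There is a learner for which (a) and (b) of Theorem 3.1 hold, for every speaker, with noisy texts in place of texts.*

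PROOF. Given a speaker, form another that simulates it. Whenever the first prints $x$ in position $t$, the second prints $\langle x,n\rangle$ for all $n<t$. Apply Lemma I.1 to the second speaker. Almost surely, if the output of the first is a noisy text for $L$, then for all but finitely many pairs $(x,n)$ with $x\in L$, the string $x$ occurs at a position in $(n,f(\langle x,n\rangle)]$.

Use pairs $\langle e,c\rangle$ as candidates, with $\langle e,c\rangle$ standing for $W_e$. Call such a pair admissible at time $t$ if both of the following hold:

- $T(c+1),\dots,T(t)$ belong to $W_e$;
- for every $x\in W_{e,t}$ and $n\le t$, either $x$ occurs at a position in $(n,t]$ or $f(\langle x,n\rangle)>t$.

Fact (i) persists. A string of $L\setminus W_e$ recurs after position $c$. For a string of $W_e\setminus L$, take $n$ beyond all its occurrences. Fact (ii) holds whenever $c$ is beyond the last wrong term.

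In place of (I.3), for $j=\langle i,c\rangle$ use $L_i$ if it contains $T(c+1),\dots,T(t)$, and $\mathbb N$ otherwise. For each $j$, this set eventually contains $L$. If $L$ is in the family, then for some $j$ it always equals $L$. The rest of the proof of Lemma I.2 is unchanged. Q.E.D.

**PROOF OF THEOREM 3.2.** Clearly (c) implies (a). To get (c) from (b), bound $f$ by a rising limit and apply Lemma I.2 with (I.3) for the primitive recursive languages.

Assume (a), with learner $G$. Let $\sigma$ be a nonempty finite sequence with last term $y$. The deterministic text $\sigma yyy\cdots$ is an edit of any source, so $G$ eventually guesses finite sets on it. With the halting oracle we can therefore find $m\ge1$ and $b$ such that $W_{G(\sigma y^m)}\subseteq\{0,\dots,b\}$. Call the number $m$ so found $R(\sigma)$. For $m\ge1$ define
$$g(m)=\max\{|\sigma|+R(\sigma):1\le|\sigma|\le m,\ \text{all terms of }\sigma\text{ are at most }m\}.$$
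Then $g$ is nondecreasing, $g(m)>m$, and $g$ is recursive in the halting problem.

Fix a source $T$ in the family and an index $e$. Define an edit $U$ as follows. Put $U(1)=0$. If $U(t)=n$, and $n$ first occurred in $U$ at time $t_n$, put
$$U(t+1)=\begin{cases}n+1&\text{if }W_{e,t_n}\subseteq\{T(1),\dots,T(t)\},\\ n&\text{otherwise.}\end{cases}$$
This is a primitive recursive edit, so $U$ is in the family.

Suppose $T$ is a text for $W_e$. Let $h(m)$ be the first time by which $T$ has shown all of $W_{e,m}$. Then $h$ is nondecreasing, $U$ is a text for $\mathbb N$, and
$$t_{n+1}=\max(t_n,h(t_n))+1.$$

Let $\sigma_n$ consist of the first $t_n$ terms of $U$. If $h(t_n)\ge g(t_n)$, then $U$ begins with $\sigma_n$ followed by $R(\sigma_n)$ copies of $n$. At that point $G$ guesses a finite set. Outside a null set, this happens for only finitely many $n$. Hence, for all large $n$,
$$h(t_n)<g(t_n)\quad\text{and}\quad t_{n+1}\le g(t_n).$$
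For such $n$, and $t_n\le m<t_{n+1}$,
$$h(m)\le h(t_{n+1})<g(t_{n+1})\le g(g(m)).\tag{I.4}$$

Let $\kappa(x)$ be the least $m>x$ such that, for every $i\le x$ with $x\in W_i$, we have $x\in W_{i,m}$. By (I.4), every sufficiently large $x\in W_e$ occurs in $T$ by time
$$f(x)=g(g(\kappa(x))).$$
This $f$ is recursive in the halting problem, hence limiting recursive. It depends on neither the source nor $e$. Taking the union of the null sets over all $e$ gives (b). Q.E.D.

**PROOF OF THEOREM 3.3.** Lemmas I.1 and I.2 show that (c) implies (b). Recursive texts are produced by speakers, so (b) implies (a).

Assume (a), with learner $G$. Let the first argument of $\Phi$ range over codes of finite sequences $\sigma$. Put $\Phi(\sigma,D)=\mathbb N$ if some term of $\sigma$ is outside $D$. Otherwise put
$$\Phi(\sigma,D)=\bigcup_{\tau\in D^*}W_{G(\sigma\tau)}.$$
Let $L$ be in the class.

*Covering.* If $\sigma\notin L^*$, then $\Phi(\sigma,D)=\mathbb N$ for every $D\subseteq L$. If $\sigma\in L^*$, extend it to a recursive text for $L$. On some prefix $\sigma\tau$ of that text, $G$ names $L$. So $L\subseteq\Phi(\sigma,D)$ whenever $D$ contains the terms of $\sigma\tau$.

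*Tightness.* We use a one-sided form of the locking argument of Blum and Blum (1975). Suppose that every $\sigma\in L^*$ has an extension $\sigma\tau\in L^*$ with $W_{G(\sigma\tau)}\not\subseteq L$. Since $L$ is recursive, such an extension can be found by search. Alternately append such an extension and the next term of a fixed recursive text for $L$. The result is a recursive text for $L$ on which $G$ is wrong infinitely often, a contradiction. So some $\sigma\in L^*$ has no such extension, and it witnesses tightness.

*The separating class.* For the $k$th partial recursive function $G_k$, we build one language on which it fails. For each nonempty binary word $\rho$, reserve the infinite block
$$B_\rho=\{\langle k,\rho,i\rangle:i\in\mathbb N\}.$$
Its strings are said to have *level* $|\rho|$.

A word $\rho$ of length $m$ is *marked* if, for some $j\le m$, the $j$th deterministic speaker prints a string of level $m$ and the first such string is in $B_\rho$. The marked words form an r.e. set, and at most $m+1$ of them have length $m$.

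The construction proceeds in stages $n=1,2,\dots$. At the start of stage $n$ we have a finite set $S_n$ of strings of level below $n$. For each word $\rho'$ of length $n-1$ we also have a finite sequence $\sigma_{\rho'}$ over $S_n$. Initially the set and the one sequence are empty.

For each $\rho$ of length $n$, with prefix $\rho'$ of length $n-1$, let $T_\rho$ list first $\sigma_{\rho'}$, then $S_n$, then $B_\rho$ in increasing order. Search, for all these $\rho$ in parallel, for

- a prefix $\sigma_\rho$ of $T_\rho$ that reaches into $B_\rho$, and
- a string $x_\rho\in B_\rho\cap W_{G_k(\sigma_\rho)}$ that does not occur in $\sigma_\rho$.

If the search fails for some $\rho$, choose such a $\rho$ and put $S_n\cup B_\rho$ in the class. Then $G_k$ fails on the recursive text $T_\rho$, since a correct guess on a long prefix would have ended that search.

Otherwise the searches finish after $u_n$ steps in all. Let $E_\rho$ consist of the first $u_n$ strings of $B_\rho$. To form $S_{n+1}$, add to $S_n$ the terms of all the new sequences $\sigma_\rho$. Also add $E_\pi$ for every word $\pi$ of length at most $n$ found to be marked within $n$ steps.

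If every stage finishes, put $L=\bigcup_n S_n$ in the class. Consider the speaker that tosses coins $b_1,b_2,\dots$ and prints the increasing chain of sequences $\sigma_{b_1},\sigma_{b_1b_2},\dots$, each time printing only the new terms. Every run is a text for $L$.

If $\rho$ is unmarked, the only strings of $B_\rho$ in $L$ are those in $\sigma_\rho$. Then $x_\rho\notin L$, so the guess $G_k(\sigma_\rho)$ is wrong. The word $b_1\cdots b_m$ is marked with probability at most $(m+1)2^{-m}$. By Borel–Cantelli, $G_k$ is almost surely wrong infinitely often.

It remains to identify the class from recursive texts. The learner reads $k$ from the data. It finds the highest level $n$ present, and the block $B_\rho$ containing the first string of that level in the text. Its guess runs the construction until stage $n$ begins, and then does three things:

- it enumerates $S_n$;
- it enumerates the next string of $B_\rho$ at each step of the search at stage $n$;
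- if that stage finishes, it enumerates the later sets $S_{n+1},S_{n+2},\dots$ as they are built.

If the target is $S_n\cup B_\rho$, stage $n$ never finishes, and the guess is correct once a string of $B_\rho$ has occurred. If the target is $L$, the guess is $L\cup E_\rho$, and the highest level $n$ tends to infinity. On the text printed by deterministic speaker $j$, the word $\rho$ is marked whenever $n\ge j$. Then $E_\rho\subseteq L$, and the guess is correct. Q.E.D.

**PROOF OF THEOREM 3.4.** (a) We use a mixture in the manner of Solomonoff (1964), and a simple case of the merging of opinions (Blackwell and Dubins, 1962).

Given a speaker and a primitive recursive bound $B$, *truncate* the speaker as follows: if its $t$th string has not appeared within $B(t)$ steps, print $0$ from then on. The distributions $\mu_1,\mu_2,\dots$ of all truncated speakers can be listed effectively, with exactly computable probabilities for finite prefixes. Put $\xi=\sum_i2^{-i}\mu_i$.

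For every finite sequence $\sigma$, the number $\xi(\sigma)$ is positive and computable. On seeing $\sigma$, guess
$$H(\sigma)=\{x:\ \xi(x\text{ occurs at some time}\mid\sigma)>1/2\}.$$
These conditional probabilities can be approximated from below. So $H(\sigma)$ is r.e. uniformly in $\sigma$.

Let $E_L$ be the set of texts for $L$. If $\xi(E_L\mid\sigma)>1/2$, then $H(\sigma)=L$. By Lévy's zero–one law, this inequality holds for all long prefixes of $\xi$-almost every text in $E_L$. There are countably many r.e. languages. Hence the texts for r.e. languages on which the learner fails form a $\xi$-null set, which is null for every $\mu_i$.

Now take a speaker whose expected time for $t$ strings is at most $B(t)$. By Markov's inequality and Borel–Cantelli, almost every run obeys the bound $t^2B(t)+c$ for some integer $c$. Such a run is also a run of the corresponding truncated speaker, with the same coins. There are countably many values of $c$, so failure has probability zero.

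(b) Let $G$ be the learner. The speaker carries out a background computation, one step for each string printed. When it has nothing new to print, it repeats its last string. It therefore runs in polynomial time. It starts by printing a fixed member of $L$, and then proceeds in stages. Suppose a stage begins with history $\sigma$.

1. Compute the set $V$ of names that $G$ gives on prefixes of $\sigma$. Choose a power of two $K\ge2|V|$, and distinct strings $y_1,\dots,y_K\in L$ that do not occur in $\sigma$.
2. Choose $j\in\{1,\dots,K\}$ uniformly, in a number of steps that does not depend on the outcome. Let $\sigma'$ be the history at this point. It does not depend on $j$.
3. Print $y_j$ repeatedly. Meanwhile search, in a way that does not depend on $j$, for $K/2$ values of $i$ with numbers $m_i\ge1$ such that $G(\sigma'y_i^{m_i})\notin V$.
4. When the search has ended and $y_j$ has been printed at least $\max_i m_i$ times, find and print the first string in a fixed enumeration of $L$ that has not yet occurred.

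The search in step 3 ends. The texts $\sigma'y_iy_i\cdots$ are texts for $K$ different finite subsets of $L$, and $G$ eventually names each of them correctly. At most $|V|\le K/2$ of these languages have a name in $V$.

Thus every stage ends, and step 4 makes every run a text for $L$. Conditional on the past, each stage has probability at least $1/2$ of making $G$ use a name outside $V$. Almost surely this happens in infinitely many stages. Q.E.D.

## APPENDIX II. TERMINOLOGY AND QUOTED RESULTS

$W_0,W_1,\dots$ is a standard numbering of the r.e. sets, and $W_{e,s}$ is the finite part of $W_e$ enumerated within $s$ steps. Angle brackets denote a recursive coding of tuples.

An *indexed family* is a sequence $L_0,L_1,\dots$ for which the relation $x\in L_i$ is decidable. The regular, context-free, context-sensitive and primitive recursive languages all form indexed families.

A total function is *limiting recursive* if it is the pointwise limit of a recursive function of two variables. This holds exactly when it is recursive in the halting problem (Gold, 1965).

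*Lévy's zero–one law* states that, for any event $E$ in a space of sequences, the conditional probability of $E$ given the first $t$ terms converges almost surely to the indicator of $E$.

The theorem of Case and Smith (1983) used in Section 6 is the following. For no integer $a$ is there a learner that, on the graph of every total recursive function, outputs programs all but finitely many of which compute the function with at most $a$ errors.
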